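# Outcome-blind calibration in log-linear varying coefficient measurement error models: a subpolynomial accuracy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider varying coefficient partially linear models with the log link, in which some linear covariates are error prone and are calibrated from ancillary variables. The calibration may not use the response, and the Poisson quasi-likelihood is then maximized as if the calibrated values were exact. The usual theory requires a first step with mean squared error $o(n^{-1/2})$. We construct a randomized calibration for which a pilot with mean squared error $n^{-C/\log\log n}$ yields root-$n$ asymptotically normal estimators of the constant coefficients other than the intercept. The error law may be unknown but needs exponential moments. The design must be bounded, sufficiently spread out, and Lipschitz in the index variable. In particular, the ancillary variable may have any dimension and the calibration curve any positive Hölder smoothness. The threshold is sharp up to the constant $C$. In Poisson regression on one error-prone and one binary covariate, no bounded outcome-blind calibration is uniformly root-$n$ consistent when only mean squared error $n^{-c/\log\log n}$ is guaranteed, for a small $c>0$.

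**Keywords** Ancillary variables · Berkson error · Generated regressors · Lower bound · Poisson regression · Quasi-likelihood · Varying coefficient models

## 1 Introduction

Generalized varying coefficient partially linear models (Li and Liang 2008) combine constant coefficients with coefficients that change along an index variable. Zhou and Liang (2009) treated the identity link when some linear covariates $\xi$ are unobserved functions of an ancillary variable $V$ and have a noisy surrogate $\eta$. Zhang et al. (2015) extended this work to general links. They smooth $\eta$ on $V$ and insert the result in a quasi-likelihood. Their Theorem 1 gives root-$n$ normality for a univariate $V$ and an undersmoothed local linear fit, whose mean squared error is $o(n^{-1/2})$.

Such a calibration is *outcome-blind*: it is made without the response, so one calibrated data set serves many later analyses. Its error usually becomes bias, even for the log link. Let $S$ be binary and $\xi=T+\sqrt v\,\sigma S$, where $\sigma$ is an independent random sign. Then $T=E(\xi\mid T,S)$. If the log mean of $Y$ is $\beta\xi+\theta S$, then

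$$\log E(Y\mid T,S)=\beta T+\{\theta+\log\cosh(\beta\sqrt v)\}S,$$

so regression calibration has a bias of order $v$. Cattaneo et al. (2019) and Battaglia et al. (2024) analyzed biases of this kind when the first-step mean squared error is of order $n^{-1/2}$.

Slower first steps are normally handled by changing the second step. Mackey et al. (2018) and Bonhomme et al. (2024, 2026) used higher-order orthogonal estimating equations. For log-linear models, corrected scores (Nakamura 1990) and instrumental variable equations (Mullahy 1997) avoid calibration altogether. Bickel and Ritov (2003) and McGrath and Mukherjee (2022) instead designed or tuned first steps for plug-in estimation of functionals. The closest constructions to ours are moment reconstruction (Freedman et al. 2004) and moment-adjusted imputation (Thomas et al. 2011). Both produce values to be inserted in an ordinary regression, and both use the response to do so.

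In this article, we keep the calibration outcome-blind and the Poisson quasi-likelihood uncorrected. Given a pilot with mean squared error at most $v$, and under the conditions of Sect. 2, we show that the smallest worst-case bias of the slopes lies between

$$v^{\,c_2\log\log(1/v)}\quad\text{and}\quad v^{\,c_1\log\log(1/v)},$$

down to the level of sampling error. The upper bound holds with varying coefficients and an unknown error law. The lower bound holds in a parametric submodel, for every bounded calibration. The accuracy needed for root-$n$ estimation is therefore weaker than every power of $n$. We know of no earlier version of either bound.

It is classical that an independent Berkson error changes only the intercept of a log-linear model (Carroll et al. 2006). We make the pilot less accurate on purpose, so that its error imitates an independent Berkson error up to a high polynomial degree. The perturbation resembles one step of a reversed diffusion (Anderson 1982). We select it by balancing a class of test functions, as in multicalibration (Hébert-Johnson et al. 2018). The formulation through a pilot of guaranteed accuracy follows Balakrishnan et al. (2023).

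Section 2 presents the calibration and the properties of the resulting estimator. Section 3 gives the lower bound. All proofs are in the Appendix.

## 2 Estimation for parametric components

Let $\xi=\xi(V)\in[-1,1]^d$, $W\in\mathbb R^r$, $X\in\mathbb R^p$ and $U\in[0,1]$. We observe $n$ independent copies of $(Y,U,V,W,X,\eta)$, where

$$\mu=E(Y\mid U,V,W,X)=\exp\{\beta^T\xi+\theta^TW+\alpha(U)^TX\},\qquad \eta=\xi(V)+e, \tag{1}$$

and $e$ is independent of $(Y,U,V,W,X)$. The vector $Z=(W^T,X^T)^T$ lies in a known set $\mathcal Z\subset[-1,1]^{r+p}$. One coordinate of $Z$ equals 1, and its coefficient, constant or varying, is the *intercept*. If $p=0$, we take $U$ to be an independent uniform variable.

For a map $f$ from $[0,1]$ into a normed space, $\|f\|_L$ is its supremum norm plus its Lipschitz constant. For $\gamma=(\gamma_\xi,\gamma_W,\gamma_X)$, put

$$\lambda_\gamma(x)=\gamma_\xi^Tx+\gamma_W^TW+\gamma_X(U)^TX,\qquad \|\gamma\|=|\gamma_\xi|+|\gamma_W|+\|\gamma_X\|_L .$$

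Let $\Gamma=\{\gamma:\|\gamma\|\le B\}$ for a fixed $B>0$, and let $\gamma_0=(\beta,\theta,\alpha)$. We write $\mathbb P_n$ for the sample average, $P$ for expectation over a new observation, and $E_u$ for that expectation given $U=u$.

A calibration $(\hat\xi_1,\dots,\hat\xi_n)$ is outcome-blind if it is a function of $\{(U_i,V_i,Z_i,\eta_i)\}_{i\le n}$ and of independent random numbers.

### 2.1 Covariate calibration

We start from a pilot $T=t_n(V)\in[-1,1]^d$, where $t_n$ is a given function, and from a bound $v_n$ on its mean squared error. Put $h=v_n^{1/16}$ and $\tau=h^4$, and choose an integer $N$.

Let $\mathcal P_j$ consist of the functions on $\mathbb R^d\times\mathcal Z$ that are polynomials of degree at most $j$ in $x$ and at most $N$ in $z$. The norm $\|\phi\|$ of a polynomial is its supremum on $[-1,1]^d\times\mathcal Z$. Let $\mathcal A$ consist of the coordinate vectors of $\mathbb R^d$ and the sums of two distinct ones.

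A *rule* is a collection of maps $q_1,\dots,q_d$ and $\pi_a$, $a\in\mathcal A$, from $[0,1]$ into $\mathcal P_N$. Each has $\|\cdot\|_L\le h$, and $\pi_a\ge0$ on $[-1,1]^d\times\mathcal Z$. For a given subject, evaluate these maps at $u=U$ and $(x,z)=(T,Z)$, and set $m=T+q$. The rule returns each of $m\pm ha$ with probability $\pi_a/2$, and returns $m$ otherwise. For large $n$ these are valid probabilities and all values lie in $[-2,2]^d$. We identify the rule with its averaging operator

$$Kf=f(m)+\frac12\sum_{a\in\mathcal A}\pi_a\{f(m+ha)+f(m-ha)-2f(m)\}.$$

Let $\Psi=\{\lambda_g(0)\exp\lambda_\gamma(0):g,\gamma\in\Gamma\}$, a class of functions of $(Z,U)$. With the convention $x_0=m_0=\xi_0=1$, define the imbalance

$$\mathcal I(K)=\sup_{|b|\le B}\ \inf_{c\in\mathbb R}\ \sup_{\psi\in\Psi}\ \max_{0\le l\le d}\Big|\mathbb P_n\,\psi\big[K\{x_l\exp(b^Tx)\}-c\,m_l\exp(b^T\eta)\big]\Big| . \tag{2}$$

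This criterion involves neither the responses nor the error law. Choose a rule $\hat K$ that minimizes it to within $1/n$, and draw $\hat\xi_1,\dots,\hat\xi_n$ independently according to $\hat K$.

We use the following conditions. The law of the data may change with $n$, but $B$ and $C_0$ are fixed.

- **(C1)** $\|\gamma_0\|\le B/2$, $EY^4\le C_0$ and $E\exp(5dB|e|)\le C_0$.
- **(C2)** $U$ has a density of at least $1/C_0$ on $[0,1]$. The law of $(V,Z)$ given $U=u$ has a density with respect to the marginal law of $(V,Z)$. At each value of $(V,Z)$, this density has $\|\cdot\|_L\le C_0$ as a function of $u$.
- **(C3)** For every $u$, the eigenvalues of $E_u[\{(\xi^T,Z^T)^T\}^{\otimes2}]$ are at least $1/C_0$, where $x^{\otimes2}=xx^T$.
- **(C4)** $\|\phi\|^2\le C_0^{\,j}E_u\phi(\xi,Z)^2$ for every $u$, every $j\ge1$ and every polynomial $\phi$ of total degree at most $j$.
- **(C5)** $E|T-\xi|^2\le v_n$, where $n^{-1/2}\le v_n\to0$.

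Conditions (C2) and (C3) are smoothness and nonsingularity conditions on the design. Condition (C4) is a spread condition. It holds, for example, if $\mathcal Z$ is a finite set times a cube and, given $U=u$, each discrete value carries a density bounded below on some cube of fixed size in $\xi$ and the continuous coordinates. This follows from (A.1) below. For $d\ge2$, (C4) can fail when $\xi(V)$ lies on a curve. The lower limit in (C5) costs nothing, since $v_n$ is only an upper bound. No smoothness of $\xi(\cdot)$ is assumed.

**Proposition 1** *There is $\kappa>0$, depending only on $B,C_0,d,r,p$, such that under (C1)–(C5), if $N\to\infty$ and $N\le\kappa\log(1/v_n)$, then*

$$\mathcal I(\hat K)\le N^{-N/2}+o_P(n^{-1/2}).$$

### 2.2 Quasi-likelihood-based estimation

Let $\hat\gamma=(\hat\beta,\hat\theta,\hat\alpha)$ maximize over $\Gamma$ the uncorrected Poisson quasi-likelihood

$$\mathcal L(\gamma)=\mathbb P_n\{Y\lambda_\gamma(\hat\xi)-\exp\lambda_\gamma(\hat\xi)\}. \tag{3}$$

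Write $\vartheta=(\beta^T,\theta^T)^T$, $Q=(\xi^T,W^T)^T$ and $M_e(b)=E\exp(b^Te)$. Define

$$\Pi(u)=\{E_u(\mu XX^T)\}^{-1}E_u(\mu XQ^T),\qquad \tilde Q=Q-\Pi(U)^TX,$$

$$\Sigma=E(\mu\tilde Q^{\otimes2}),\qquad \varepsilon=Y-\mu\exp(\beta^Te)/M_e(\beta),$$

with $\tilde Q=Q$ if $p=0$.

**Theorem 1** *Under the assumptions of Proposition 1, the expansion*

$$\hat\vartheta-\vartheta=\Sigma^{-1}\mathbb P_n(\tilde Q\varepsilon)+o_P(n^{-1/2})+O_P(N^{-N/2}) \tag{4}$$

*holds in every coordinate other than the intercept. For $N=\lfloor\kappa\log(1/v_n)\rfloor$, the last term is $O_P(v_n^{\,c_1\log\log(1/v_n)})$ for some $c_1>0$. It is then $o_P(n^{-1/2})$ if $v_n\le n^{-C/\log\log n}$ with $C$ large enough.*

Because the law may change with $n$, the result is uniform over (C1)–(C5).

**Corollary 1** *Fix a law satisfying (C1)–(C4) with $Ee=0$ and $V\in[0,1]^D$. Suppose $\xi(\cdot)$ is Hölder continuous with some exponent $s>0$. There is an outcome-blind calibration, not depending on $s$, $C_0$ or the error law, such that the non-intercept coordinates of $\sqrt n(\hat\vartheta-\vartheta)$ converge in law to those of $N(0,\Sigma^{-1}\Omega\Sigma^{-1})$, where*

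$$\Omega=E\{(Y-\mu)^2\tilde Q^{\otimes2}\}+\Big\{\frac{M_e(2\beta)}{M_e(\beta)^2}-1\Big\}E(\mu^2\tilde Q^{\otimes2}).$$

*Here $\lceil\sqrt n\rceil$ observations are used for the pilot and left out of (2) and (3).*

*Remark 1* For the log link, Corollary 1 dispenses with the univariate ancillary variable, the second derivatives of $\xi(\cdot)$ and the undersmoothing in Zhang et al. (2015). We fit $\alpha$ over a Lipschitz ball, whereas they use local likelihood. For $p=0$, (3) is ordinary Poisson regression on a bounded parameter set.

*Remark 2* The intercept is shifted by an amount that vanishes, but not necessarily at rate $n^{-1/2}$. We make no claim about other links, about efficiency, or about the computational cost of minimizing (2).

## 3 Lower bound for outcome-blind calibration

Consider the following submodel. We take $d=1$, $p=0$ and $W=(1,S)^T$ with $S\in\{0,1\}$, and write $\theta_S$ for the coefficient of $S$. The variable $V$ is uniform on $[0,1]$, the error is standard normal, and $Y$ is conditionally Poisson. All of this may be known to the calibration.

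**Theorem 2** *Fix $A\ge2$ and $B>0$, and let $C_0$ be sufficiently large. There are a pilot function $t$ and a constant $c_2$ with the following property. Suppose $v_n\to0$ and*

$$\epsilon_n:=v_n^{\,c_2\log\log(1/v_n)}\ge n^{-1/2}.$$

*Then for every sequence of outcome-blind calibrations with values in $[-A,A]$, any maximizer of (3) satisfies*

$$\liminf_{n\to\infty}\ \sup\ \Pr\big(|\hat\beta-\beta|+|\hat\theta_S-\theta_S|>\epsilon_n\big)\ge\frac13 .$$

*The supremum is over the laws in the submodel that satisfy (C1)–(C5) with pilot $t$. In particular, uniform root-$n$ consistency is impossible if $v_n\ge n^{-c/\log\log n}$ with $c$ small enough.*

*Remark 3* Theorems 1 and 2 place the threshold at $\log(1/v_n)\asymp\log n/\log\log n$. This is a worst-case statement, and particular laws can be easier. It measures the cost of leaving the second step uncorrected, and does not restrict estimators that change that step.

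## Appendix

Constants $C,c>0$ depend only on $B,C_0,d,r,p$, and also on $A$ in Sect. A.4. Throughout, $n$ is large.

We use the inequalities of Markov, Bernstein and Remez (Borwein and Erdélyi 1995). For a polynomial $f$ of degree at most $j$, an interval $I$, a measurable $J\subset I$ and a complex $z$, they give

$$\|f'\|_I\le\frac{2j^2}{|I|}\|f\|_I,\qquad |f(z)|\le\{C_I(1+|z|)\}^j\|f\|_I,\qquad \|f\|_I\le\Big(\frac{4|I|}{|J|}\Big)^j\|f\|_J, \tag{A.1}$$

where the norms are suprema.

### A.1 Preliminary lemmas

Let $\partial_a$ be the derivative in $x$ along $a$, and put $G\phi=\phi-(\tau/2)\sum_{a\in\mathcal A}\partial_a^2\phi$. We suppress the arguments $Z$ and $u$.

**Lemma A.1** *There is $\kappa>0$ such that the following holds if $1\le N\le\kappa\log(1/v_n)$. Let $R_0,\dots,R_d$ map $u\in[0,1]$ to linear functionals on $\mathcal P_{N+1}$ that vanish on $\mathcal P_0$, with $\|R_l\|_L\le\tau^2$. Then some rule satisfies, for every $u$,*

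$$E_uK(x_l\phi)=E_u\{m_lG\phi(\xi)\}+R_l\phi,\qquad \phi\in\mathcal P_N,\quad 0\le l\le d. \tag{A.2}$$

*Proof* Write $\tilde O(\delta)$ for a polynomial, linear functional or bilinear form, depending on $u$, whose norm $\|\cdot\|_L$ is at most $C^N\delta$. Only finitely many constants $C$ occur. We choose $\kappa$ so that all of them satisfy $C^N\le h^{-1/2}$. Three facts will be used.

(i) By (A.1), applied in each coordinate, the $x$-derivatives of order at most four of $\phi\in\mathcal P_{N+1}$ are bounded by $C^N\|\phi\|$ on $[-2,2]^d\times\mathcal Z$.

(ii) By (C2), $\|E_uf(V,Z,u)\|_L\le C_0E\|f(V,Z,\cdot)\|_L$. Also $E|T-\xi|\le\tau^2$. Hence exchanging $T$ and $\xi$ in a polynomial under $E_u$ costs $\tilde O(\tau^2)$.

(iii) Suppose a bilinear form is $\tilde O(1)$ and is at least $C^{-N}\|\phi\|^2$ on the diagonal. Then every $\tilde O(h^2)$ perturbation $\mathcal B_u$ of it has an inverse that is $\tilde O(1)$. Indeed, half the lower bound survives the perturbation, and $\mathcal B_u^{-1}-\mathcal B_{u'}^{-1}=\mathcal B_u^{-1}(\mathcal B_{u'}-\mathcal B_u)\mathcal B_{u'}^{-1}$. By (C4), this applies to $\langle\phi_1,\phi_2\rangle=E_u\{\phi_1(\xi)\phi_2(\xi)\}$.

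To obtain (A.2), it suffices to solve

$$E_u\{m_lG\phi(\xi)\}+R_l\phi=E_uG(x_l\phi)(\xi)+R_0(x_l\phi),\qquad \phi\in\mathcal P_N,\ l\ge1, \tag{A.3}$$

$$E_uK\phi=E_uG\phi(\xi)+R_0\phi,\qquad \phi\in\mathcal P_{N+1}. \tag{A.4}$$

*Step 1: the shift.* Since $G(x_l\phi)=x_lG\phi-\tau\sum_aa_l\partial_a\phi$, equation (A.3) is a linear equation for $q_l\in\mathcal P_N$:

$$E_u\{q_l(T)G\phi(\xi)\}=E_u\{(\xi_l-T_l)G\phi(\xi)\}-\tau\sum_aa_lE_u\partial_a\phi(\xi)+R_0(x_l\phi)-R_l\phi .$$

The form on the left is $\langle\cdot,\cdot\rangle+\tilde O(\tau)$. By (iii), there is a solution $q_l=\tilde O(\tau)$. It has $\|q_l\|_L\le h$ and

$$\langle q_l,\phi\rangle=-\tau\sum_aa_lE_u\partial_a\phi(\xi)+\tilde O(\tau^2).$$

For $\phi\in\mathcal P_{N+1}$, Taylor expansion about $T$ and (ii) now give

$$E_u\phi(m)=E_u\phi(\xi)+\sum_{l\ge1}\langle q_l,\partial\phi/\partial x_l\rangle+\tilde O(\tau^2)=E_u\phi(\xi)-\tau\sum_aE_u\partial_a^2\phi(\xi)+\tilde O(\tau^2).$$

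Consequently

$$\Lambda\phi:=E_uG\phi(\xi)+R_0\phi-E_u\phi(m)=\frac\tau2\sum_aE_u\partial_a^2\phi(\xi)+\tilde O(\tau^2). \tag{A.5}$$

The functional $\Lambda$ vanishes on $\mathcal P_0$. By (A.3) with $\phi\in\mathcal P_0$, it vanishes on all of $\mathcal P_1$.

*Step 2: the noise.* Let $\mathcal P^\circ$ consist of the elements of $\mathcal P_{N+1}$ whose value and $x$-gradient vanish at $x=0$. Then $\mathcal P_{N+1}=\mathcal P_1\oplus\mathcal P^\circ$. We seek $\pi_a=h^2(1+\partial_a^2\chi)$ with $\chi\in\mathcal P^\circ$. Put

$$\nabla_a\phi(x)=h^{-2}\{\phi(x+ha)+\phi(x-ha)-2\phi(x)\}.$$

Since $\tau=h^4$, (A.4) becomes

$$\sum_aE_u\big[\{1+\partial_a^2\chi(T)\}\nabla_a\phi(m)\big]=2\Lambda\phi/\tau .$$

Both sides vanish on $\mathcal P_1$, so we need only consider $\phi\in\mathcal P^\circ$. By (i), $\nabla_a\phi(m)=\partial_a^2\phi(T)+\tilde O(h^2)$. By (ii) and (A.5), the equation for $\chi$ therefore has right side $\tilde O(h^2)$ and bilinear form

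$$\sum_a\langle\partial_a^2\chi,\partial_a^2\phi\rangle+\tilde O(h^2).$$

The derivatives $\partial_a^2\chi$ determine the Hessian of $\chi$. Taylor's formula thus gives $\|\chi\|\le C\max_a\|\partial_a^2\chi\|$ on $\mathcal P^\circ$. So (iii) applies and yields a solution $\chi=\tilde O(h^2)$. Hence $\pi_a\ge0$ and $\|\pi_a\|_L\le2h^2\le h$. ∎

Let $O=(Y,U,V,Z,e)$. Call a family of functions $f(x,O)$, $x\in[-2,2]^d$, *regular* if there is $F(O)\ge1$ with $EF^4\le C$ such that:

- $|f|\le F$, and $f$ is $F$-Lipschitz in $x$;
- for $0<\delta<1$, the functions $f/F$ are covered by $\exp(C/\delta)$ supremum-norm balls of radius $\delta$.

The maps from $[0,1]$ into a $j$-dimensional normed space with $\|\cdot\|_L\le R$ have log covering number at most $CjR/\delta$. This follows by discretizing successive increments on a grid of mesh $\delta/R$. It gives the bound $C/\delta$ for $\Gamma$, and also for the set of all rules, because $h\dim\mathcal P_N\to0$.

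Every family used below depends on these indices in a Lipschitz way, with $F$ a multiple of $1+|Y|+(1+|e|)\exp(dB|e|)$. Each is therefore regular.

**Lemma A.2** *Consider a regular family.*

*(a) If its members do not depend on $x$ and satisfy $Pf^2\le\delta^2$, then*

$$\limsup_nE\sup_f\sqrt n\,|(\mathbb P_n-P)f|\le C\delta^{1/2}.$$

*In particular, $(\mathbb P_n-P)f$ is uniformly $O_P(n^{-1/2})$, and is $o_P(n^{-1/2})$ for a random member with $Pf^2=o_P(1)$.*

*(b) Uniformly in $f$,*

$$\mathbb P_nf(\hat\xi)=\mathbb P_n\hat Kf+o_P(n^{-1/2})=P\hat Kf+(\mathbb P_n-P)f(\xi)+o_P(n^{-1/2}).$$

*Proof* The $L_2$ bracketing entropy at radius $t$ is at most $C/t$. The bracketing maximal inequality (van der Vaart 1998, Lemma 19.34) bounds the expectation in (a) by

$$C\int_0^{2\delta}t^{-1/2}dt+C\sqrt n\,E\{F1(F>c_\delta\sqrt n)\},$$

with $c_\delta>0$. The last term tends to zero because $EF^4\le C$.

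For (b), condition on $O_1,\dots,O_n$. The process $\sqrt n\,\mathbb P_n\{f(\hat\xi)-\hat Kf\}$ is centered, with independent summands bounded by $ChF$. By Hoeffding's inequality, its increments are sub-Gaussian for the metric

$$C(\mathbb P_nF^2)^{1/2}\min\{h,\|(f_1-f_2)/F\|_\infty\}.$$

Dudley's entropy bound makes its supremum $O_P(h^{1/2})$, which proves the first equality. The second follows from (a) applied to $Kf-f(\xi)$, with $K$ ranging over all rules. These functions are bounded by $CF(h+|T-\xi|)$, which tends to zero in $L_2$. ∎

### A.2 Proof of Proposition 1

It suffices to exhibit one rule with small imbalance. This rule may depend on unobserved quantities. Fix $\delta\in(0,1)$ and put $\zeta(b,e)=\exp(b^Te)/M_e(b)-1$. Note that $\zeta(0,e)=0$ and $E\zeta(b,e)=0$.

Take a tensor Bernstein polynomial of $\zeta(\cdot,e)$ on $[-B,B]^d$, of a degree depending on $\delta$, and subtract its value at zero. This gives a finite sum $\tilde\zeta(b,e)=\sum_{|j|\ge1}\zeta_j(e)b^j$ over multi-indices, with

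$$E\zeta_j=0,\qquad E\zeta_j^2\le C_\delta,\qquad |\tilde\zeta-\zeta|\le\delta F.$$

Bernstein polynomials preserve coordinatewise Lipschitz constants. Hence $\tilde\zeta$ is $CF$-Lipschitz in $b$, with $C$ independent of $\delta$.

Let $\nu_k$ be the piecewise linear hat functions on a uniform grid of mesh $1/\lceil1/\delta\rceil$. Put $\omega(u,u')=\sum_k\nu_k(u)\nu_k(u')/E\nu_k(U)$. This kernel vanishes for $|u-u'|>2\delta$, and $\int\omega(u,u')\,dP_U(u)=1$. Define

$$R_l\phi=\mathbb P_n\Big\{\omega(u,U)\,\xi_l\sum_j\zeta_j(e)\,\partial_x^j\phi(\xi,Z)\Big\}.$$

These functionals vanish on $\mathcal P_0$ and are averages of centered variables. The dimension of $\mathcal P_{N+1}$ is polynomial in $N$, and by (A.1) so are the norms of the operators $\partial_x^j$. Second-moment bounds on an Auerbach basis of $\mathcal P_{N+1}$ give

$$\|R_l\|_L=O_P(N^{C_\delta}n^{-1/2})=o_P(\tau^2),$$

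because $\tau^2\ge n^{-1/4}$ and $N=O(\log n)$. With probability tending to one, Lemma A.1 therefore supplies a rule $K$.

For fixed $u$, apply (A.2) to the Taylor polynomial of total degree $N$ of $\psi(z,u)\exp(b^Tx)$ in $(x,z)$. On bounded sets, the remainder and its derivatives of any fixed order are $O\{(C/N)^N\}=o(N^{-N/2})$. The operator $G$ multiplies $\exp(b^Tx)$ by $G_b=1-(\tau/2)\sum_a(a^Tb)^2$. Integrating over $u$ gives, uniformly in $b,\psi,l$,

$$P\psi\big[K\{x_l\exp(b^Tx)\}-G_bm_l\exp(b^T\xi)\big]=\mathbb P_n\{\bar\psi\,\xi_l\exp(b^T\xi)\tilde\zeta\}+o_P(N^{-N/2}).$$

Here $\bar\psi(z,u')=\int\psi(z,u)\omega(u,u')\,dP_U(u)$. The map $\psi\mapsto\bar\psi$ is a supremum-norm contraction, and $|\bar\psi-\psi|\le C\delta$.

Take $c=G_b/M_e(b)$ in (2), so that $c\exp(b^T\eta)=G_b\exp(b^T\xi)(1+\zeta)$. Up to $o_P(N^{-N/2})$, the average in (2) equals

$$(\mathbb P_n-P)\psi\big[K\{x_l\exp(b^Tx)\}-G_bm_l\exp(b^T\xi)\big]+\mathbb P_n\big[\exp(b^T\xi)\{\bar\psi\xi_l\tilde\zeta-G_b\psi m_l\zeta\}\big].$$

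The second average is centered for every fixed rule, by the independence of $e$. As the rule, $b$ and $\psi$ vary, both families are regular with constants independent of $\delta$. Their $L_2$ norms are at most $C\delta+o(1)$.

By Lemma A.2(a), with probability tending to one,

$$\mathcal I(\hat K)\le N^{-N/2}+n^{-1}+n^{-1/2}\Xi_n,\qquad\text{where }\limsup_nE\Xi_n\le C\delta^{1/2}.$$

Since $\delta$ is arbitrary, the proposition follows. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1* Let $r_n$ denote any term that is $o_P(n^{-1/2})+O_P(N^{-N/2})$.

*Step 1: the score.* Proposition 1 at $b=\beta$ gives a number $\hat c$ such that, uniformly in $\psi$ and $l$,

$$\mathbb P_n\psi\hat K\{x_l\exp(\beta^Tx)\}=\hat c\,\mathbb P_n\{\psi m_l\exp(\beta^T\eta)\}+r_n. \tag{A.6}$$

Taking $\psi$ constant and $l=0$ shows that $\hat cM_e(\beta)\to1$ in probability. Put $\Delta=-\log\{\hat cM_e(\beta)\}$. Let $\gamma^\circ$ be $\gamma_0$ with $\Delta$ added to the intercept, and let $\vartheta^\circ$ be its parametric part. With probability tending to one, $\|\gamma^\circ\|\le2B/3$.

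The derivative of (3) in direction $g$ is

$$\dot{\mathcal L}(\gamma)[g]=\mathbb P_n[\lambda_g(\hat\xi)\{Y-\exp\lambda_\gamma(\hat\xi)\}].$$

Uniformly over bounded $g$,

$$\begin{aligned}\dot{\mathcal L}(\gamma^\circ)[g]&=\mathbb P_n\{\lambda_g(m)Y\}-\exp(\Delta)\,\mathbb P_n\hat K(\lambda_g\exp\lambda_{\gamma_0})+r_n\\&=\mathbb P_n\{\lambda_g(m)\varepsilon\}+r_n=\mathbb P_n\{\lambda_g(\xi)\varepsilon\}+r_n.\end{aligned} \tag{A.7}$$

The first equality uses Lemma A.2(b), and the second uses (A.6). The third uses Lemma A.2(a) and $E(\varepsilon\mid U,V,Z)=0$.

*Step 2: consistency.* Put $\hat g=\hat\gamma-\gamma^\circ$. Since $\Gamma$ is convex, $\dot{\mathcal L}(\hat\gamma)[\gamma-\hat\gamma]\le0$ for every $\gamma\in\Gamma$. Take $\gamma=\gamma^\circ\pm g$ with $\|g\|\le B/3$. All linear predictors are bounded, so

$$\sup_{\|g\|\le B/3}|\dot{\mathcal L}(\hat\gamma)[g]|\le\dot{\mathcal L}(\hat\gamma)[\hat g]\le\dot{\mathcal L}(\gamma^\circ)[\hat g]-c\,\mathbb P_n\lambda_{\hat g}(\hat\xi)^2. \tag{A.8}$$

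By (A.7) and (A.8), $\mathbb P_n\lambda_{\hat g}(\hat\xi)^2=o_P(1)$. Lemma A.2 then gives $P\lambda_{\hat g}(\xi)^2=o_P(1)$. By (C2), (C3) and the Lipschitz bound, $\hat g\to0$ in probability in the supremum norm.

Now (A.7) and Lemma A.2(a) give $\dot{\mathcal L}(\gamma^\circ)[\hat g]=r_n$. Returning to (A.8), we obtain, uniformly over bounded $g$,

$$\mathbb P_n\lambda_{\hat g}(\hat\xi)^2=r_n,\qquad \dot{\mathcal L}(\hat\gamma)[g]=r_n. \tag{A.9}$$

*Step 3: the expansion.* Put $Q(x)=(x^T,W^T)^T$ and

$$\hat\Pi(u)=\{E_u\hat K(XX^T\exp\lambda_{\gamma_0})\}^{-1}E_u\hat K\{XQ(x)^T\exp\lambda_{\gamma_0}\},\qquad \hat Q(x)=Q(x)-\hat\Pi(U)^TX.$$

By (C2), (C3) and (C5), $\|\hat\Pi\|_L\le C$ and $\sup_u|\hat\Pi-\Pi|\to0$. Each coordinate of $\hat Q$ is thus some $\lambda_g$ with $\|g\|\le C$. Expand the score about $\gamma^\circ$ in these directions. By (A.7), (A.9) and Lemma A.2(a),

$$\exp(\Delta)\,\mathbb P_n\{(\hat Q\lambda_{\hat g}\exp\lambda_{\gamma_0})(\hat\xi)\}=\mathbb P_n(\tilde Q\varepsilon)+r_n .$$

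Since $\hat g\to0$ uniformly, Lemma A.2 replaces the average on the left by $P\hat K(\hat Q\lambda_{\hat g}\exp\lambda_{\gamma_0})$, with error $o_P(n^{-1/2})$. By the definition of $\hat\Pi$, the varying part of $\hat g$ contributes exactly zero to this expectation. What remains is $\{\Sigma+o_P(1)\}(\hat\vartheta-\vartheta^\circ)$.

Condition (C3) bounds $\Sigma^{-1}$, which proves (4). The remaining assertions follow by substituting for $N$. ∎

*Proof of Corollary 1* We may assume $s\le1$. On the pilot sample, average $\eta$ within about $n^{1/4}$ equal cubes, use zero in empty cubes, and clip to $[-1,1]^d$. The bias–variance bound for this regressogram gives expected squared error $O(n^{-1/4}+n^{-s/(2D)})$.

Take $v_n=n^{-1/\sqrt{\log\log n}}$ and $N=\lceil2\log n/\log\log n\rceil$. Given the pilot sample, (C5) holds with probability tending to one. Also $N=o\{\log(1/v_n)\}$ and $N^{-N/2}=n^{-1+o(1)}$. Apply Theorem 1 and the central limit theorem, noting that $E(\varepsilon^2\tilde Q^{\otimes2})=\Omega$. ∎

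### A.4 Proof of Theorem 2

Put $b_0=\min\{1,B/(2A+10)\}$. For a large integer $k$, call a quantity *negligible* if its modulus is at most $(C/k)^k$.

**Lemma A.3** *Let $H$ be entire with $|H^{(j)}(0)|\le C^{j+1}$ for all $j$. Suppose $H$ is negligible on a subset of $[0,1]$ of measure at least $c$. Then $|H(z)|\le\{C'(1+|z|)/k\}^k$ for $|z|\le k$.*

*Proof* For $|z|\le k$, $H$ differs from its Taylor polynomial of degree $k-1$ by at most $(C|z|/k)^k$. This polynomial is therefore negligible on the given set. Apply the third inequality in (A.1), and then the second. ∎

**Lemma A.4** *Let $(S,\xi,\hat\xi)$ have any joint law such that $|\hat\xi|\le A$ and, for $w=0,1$:*

- *$\Pr(S=w)\ge1/3$;*
- *given $S=w$, $\xi=2w-1$ with probability at least $2/3$, and otherwise $|\xi|\le1/2$.*

*Suppose that for each $\theta_S\in\{0,b_0\}$ there is a set of $\beta\in[0,b_0]$, of measure at least $b_0/10$, on which*

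$$\inf_{\rho\in\mathbb R}\Big|E\big[(1,S,\hat\xi)^T\exp(\theta_SS)\{\exp(\beta\xi)-\rho\exp(\beta\hat\xi)\}\big]\Big|\le Ck^{-k}. \tag{A.10}$$

*Then $\operatorname{Var}(\hat\xi-\xi\mid S=0)\le C\exp(-ck)$.*

*Proof* With expectations conditional on $S=w$, define

$$M_w(z)=E\exp(z\xi),\qquad \hat M_w(z)=E\exp(z\hat\xi),\qquad L_w(z)=E\{\hat\xi\exp(z\xi)\},$$

and $g_w=(L_w-M_w')/M_w$.

*Step 1: the variance is essentially $-g_0'(0)$.* The first two coordinates of (A.10) make $M_w-\rho\hat M_w$ negligible for both $w$. Eliminating $\rho$ shows that

$$M_1\hat M_0-M_0\hat M_1\qquad\text{and}\qquad\sum_w\Pr(S=w)\exp(\theta_Sw)(L_w\hat M_0-M_0\hat M_w')$$

are negligible on the given sets. By Lemma A.3 they are negligible on the unit disc. Comparing the two values of $\theta_S$ shows that each $L_w\hat M_0-M_0\hat M_w'$ is negligible there.

On a small fixed disc about zero, all $M_w$ and $\hat M_w$ are within $1/2$ of 1. Put $\Phi=\hat M_0/M_0$. Up to negligible terms, $\hat M_w=\Phi M_w$ and $L_w=\hat M_w'/\Phi$. By Cauchy's estimate, $g_w-\Phi'/\Phi$ and its derivative are negligible on a smaller disc. Given $S=0$,

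$$g_0'(0)=\operatorname{Cov}(\hat\xi-\xi,\xi),\qquad (\Phi'/\Phi)'(0)=\operatorname{Var}\hat\xi-\operatorname{Var}\xi=\operatorname{Var}(\hat\xi-\xi)+2g_0'(0).$$

Hence $\operatorname{Var}(\hat\xi-\xi\mid S=0)+g_0'(0)$ is negligible.

*Step 2: decay on half-planes.* Multiply the numerator and denominator of $g_0$ by $\exp(z)$. Each becomes a constant, from the atom at $-1$, plus an average involving $\exp\{z(1+\xi)\}$ with $1+\xi\in[1/2,3/2]$. For $\operatorname{Re}z\le1/4$, the denominator has modulus at least $2/3-\exp(3/8)/3>1/6$.

So $g_0$ is analytic there and equals a constant plus $O\{\exp(-|\operatorname{Re}z|/2)\}$. The same holds for $g_1$ on $\operatorname{Re}z\ge-1/4$. Cauchy's estimate gives

$$|g_w'(z)|\le C\exp(-|\operatorname{Re}z|/2), \tag{A.11}$$

on $\operatorname{Re}z\le1/8$ for $w=0$, and on $\operatorname{Re}z\ge-1/8$ for $w=1$.

*Step 3: joining the half-planes.* The entire function $M_0M_1(g_0-g_1)$ is negligible near zero. By Lemma A.3, it is at most $2^{-k}$ for $|z|\le R+1$, where $R=ck$. On the strip $|\operatorname{Re}z|\le1/4$ we have $|M_0M_1|\ge1/36$. Hence $|g_0'-g_1'|\le C2^{-k}$ on the chord $\operatorname{Re}z=1/8$ of the disc $|z|\le R$.

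Cut the disc along this chord. Integrate $g_w'(z)\exp\{z^2/(8R)\}/z$ around the left piece with $w=0$, and around the right piece with $w=1$. The two integrals sum to $2\pi i\,g_0'(0)$.

The chord contributes at most $CR2^{-k}$. On the circle,

$$|\exp\{z^2/(8R)\}|\le\exp(|\operatorname{Re}z|/4-R/8),$$

so by (A.11) the arcs contribute at most $C\exp(-R/8)$. Thus $|g_0'(0)|\le C\exp(-ck)$, and Step 1 completes the proof. ∎

*Proof of Theorem 2*

*Step 1: the laws.* Let $S=1(V>1/2)$. Set $t=-1$ on $[0,3/8]$ and $t=1$ on $(5/8,1]$. On each of $(3/8,1/2]$ and $(1/2,5/8]$, let $t$ increase linearly from $-1/4$ to $1/4$.

Divide $J=(7/16,1/2]$ into $n^3$ equal cells. Put $\xi=t+\sqrt{v_n}\,\sigma_j$ on cell $j$, where $\sigma_j=\pm1$, and put $\xi=t$ outside $J$. Take intercept zero, $\beta\in[0,b_0]$ and $\theta_S\in\{0,b_0\}$.

In both groups, the law of $\xi$ dominates a fixed multiple of Lebesgue measure on $[-1/4,0]$. Thus (C1)–(C5) hold for large $C_0$. Give the signs, $\beta$ and $\theta_S$ independent uniform priors.

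*Step 2: no calibration recovers the signs.* With probability tending to one, no cell contains two observations, and at least $cn$ subjects have $V_i\in J$ and $|\eta_i|\le1$. Given everything available to the calibration, the signs of these subjects are independent. Their odds are $\exp\{2\sqrt{v_n}(\eta_i-T_i)\}\in[1/2,2]$.

Split these subjects into pairs. In each pair, the errors $\hat\xi_i-\xi_i$ differ by at least $\sqrt{v_n}$ with conditional probability at least $1/3$, independently across pairs. Hence, with probability tending to one, the empirical law of $(S,\xi,\hat\xi)$ meets the two listed conditions of Lemma A.4 and has

$$\operatorname{Var}(\hat\xi-\xi\mid S=0)\ge cv_n. \tag{A.12}$$

Condition on the signs, the non-response data and the calibrated values, on this event. These variables are independent of $(\beta,\theta_S)$.

*Step 3: accurate estimation implies (A.10).* Call $(\beta,\theta_S)$ *good* if the estimation error is at most $\epsilon_n$ with conditional probability at least $1/10$. By Chebyshev's inequality,

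$$|\mathbb P_n\{(1,S,\hat\xi)^T(Y-\mu)\}|\le Cn^{-1/2}$$

with conditional probability at least $0.95$. At a good point, both events occur for some response vector.

For that vector, the best unconstrained intercept given the fitted slopes is $\log\{\mathbb P_nY/\mathbb P_n\exp(\hat\beta\hat\xi+\hat\theta_SS)\}$. Its modulus is at most $(A+3)b_0+o(1)$. By the choice of $b_0$, it is feasible and $\hat\gamma$ is interior to $\Gamma$. All three score equations therefore hold.

Replacing the fitted slopes by the true ones changes these equations by $O(\epsilon_n)$. So at every good point, the left side of (A.10) under the empirical law is at most $C(\epsilon_n+n^{-1/2})\le2C\epsilon_n$.

*Step 4: conclusion.* Take $k=\lceil C_1\log(1/v_n)\rceil$, with $C_1$ so large that the bound in Lemma A.4 is $o(v_n)$. Set $c_2=2C_1$, so that $\epsilon_n\le k^{-k}$ for large $n$.

By (A.12) and Lemma A.4, for at least one value of $\theta_S$ the good values of $\beta$ have measure less than $b_0/10$. Good points thus have prior mass at most $0.55$. The prior-averaged probability of an error of at most $\epsilon_n$ is at most $0.55+0.1+o(1)<2/3$, which proves the bound.

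Finally, if $v_n\ge n^{-c/\log\log n}$ with $c<1/(2c_2)$, then $\sqrt n\,\epsilon_n\to\infty$. ∎
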